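\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{T}}

\title{Robust Reinforcement Learning with Linear Features:\\
$\ell_p$ Uncertainty Is Sample Efficient Exactly When\\
the Conjugate Exponent Is Even}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Robust Markov Decision Process (RMDP) with a large state space
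can be solved from a nominal simulator when all that is known about $d$ features
is that they represent the robust action values of policies. We show that the
answer depends on the shape of the uncertainty set, and we determine it for all
$\ell_p$ sets, that is, linear images of $\ell_p$ balls. Let $q=p/(p-1)$ and let
$H$ be the effective horizon. If $q$ is an even integer, a policy iteration
algorithm finds an $\epsilon$-optimal robust policy from
$\widetilde O((dH)^{O(q)}\epsilon^{-2})$ samples. This includes all spherical and
ellipsoidal sets that fit in the probability simplex. The guarantee holds at
every discount factor, needs neither Bellman completeness nor coverage, and is
linear in the approximation error. For every other $p\in[1,\infty]$, the number
of samples needed for constant accuracy is exponential in a power of
$\min\{d,H\}$. The same lower bound holds for Euclidean balls that are clipped by
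the simplex, even on three successor states. Our upper bounds concern samples,
not running time.
\end{abstract}

\section{Introduction}

A controller trained in a simulator eventually runs on a system whose masses,
frictions and delays differ from the simulated ones. The RMDP
\citep{iyengar,nilim} models this gap with an adversary, who picks each
transition law from an uncertainty set around the nominal one. The agent
maximizes its worst-case return. When the state space is large, values must be
approximated, and the basic architecture is a linear combination of $d$ features.

Without an adversary, it is understood when this works. If the features represent
the action values of every policy, then least squares policy iteration with a
simulator needs polynomially many samples, whatever the discount factor and the
number of states \citep{lattimore}. \citet{pk} developed the robust counterpart,
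RLSPI, with spherical uncertainty sets as their main example. Their guarantee has
an additional requirement, which goes back to \citet{tamar}: every admissible
kernel must be dominated by a nominal one. Together with their contraction
condition, it forces the discount factor below $1/2$. Later work has replaced
this requirement by others, such as closure of the function class under robust
Bellman updates. This leaves a basic question. \emph{Is it enough that the
features represent the robust values?}

We answer this question for $\ell_p$ uncertainty sets. The answer is yes for
$p=2,\frac43,\frac65,\frac87,\dots$ and no for every other $p$. Our contributions
are the following.

(i) Policy evaluation at every discount factor. We attach a \emph{degree} $m$ to
an uncertainty set, and give an algorithm that evaluates a policy from a number
of nominal samples that is polynomial for fixed $m$. An ellipsoid has degree two
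in every dimension.

(ii) Policy iteration. We obtain an $\epsilon$-optimal robust policy from
$\widetilde O(d^{4m+3}H^{2m+8}\epsilon^{-2})$ samples. As in RLSPI, the loss is
linear in the approximation error. To our knowledge, this is the first polynomial
guarantee for ellipsoidal sets that holds at every discount factor and assumes
only that robust values are representable.

(iii) Lower bounds that complete the classification. If the conjugate exponent
$q$ is even, the power of $d$ must grow linearly in $q$. If it is not, no
polynomial bound exists. This covers the total variation and interval sets, and
every $p>2$, however close to $2$. We also show that Euclidean balls are
exponentially hard once the nonnegativity constraints cut into them.

\subsection{Related Work}

With a table of values, $\ell_p$ uncertainty is tractable for every $p$
\citep{kumar,clavier}. With function approximation, \citet{tamar}, \citet{roy},
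\citet{pk} and \citet{zhou} make a projected robust Bellman operator contract, by
tying the size of the uncertainty set to the discount factor. \citet{rfqi} and
\citet{mandal} allow every discount factor. Their errors depend on the closure of
the class under robust updates, and on how well dual variables are approximated.
\citet{blanchet} and \citet{liuxu} assume a structured transition model.
\citet{lhkl} treat mixtures of kernels that can each be sampled, and approximate
the values of pairs of agent and adversary policies.

The closest work in technique is on non-robust planning with a linear optimal
value function. \citet{was} and \citet{wsg} prove exponential lower bounds by
hiding all informative rewards in a small set of states, and we follow that plan.
For polytopes with many vertices, hardness is to be expected from their results.
The TensorPlan algorithm \citep{tensorplan} chooses an optimistic candidate,
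tests it along rollouts, and multiplies the Bellman residuals of the $A$ actions
to obtain a polynomial identity. Our evaluation algorithm builds on these three
ideas, and counts failed tests by the usual eluder argument \citep{russo}. The
special role of even exponents is classical in the geometry of $L_q$ spaces
\citep{rudin,koldobsky}. It also appears in lower bounds for subspace sketches
\citep{lww}.

Two things are new in the upper bound. First, the polynomial identity comes from
the support function of the set, so the adversary may have infinitely many
actions, and its kernels never have to be sampled. Second, a localization step
gives the rate $\epsilon^{-2}$ and a loss linear in the approximation error
$\delta$. TensorPlan, which needs only local access to the features, has cost
$\epsilon^{-O(A)}$ and loss of order $\delta^{1/A}$. In the lower bound, the new
ingredients are an $\ell_q$ norm that agrees exactly with a parabola at many
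points, and a loop of states that turns this agreement into hardness.

\section{Background and Problem Formulation}
\label{sec:form}

Let $\Ss$ and $\Aa$ be finite state and action spaces, let $r(s,a)\in[0,1]$ be
the reward, and let $\alpha\in(0,1)$ be the discount factor. Write
$H=1/(1-\alpha)$, and let $P^o$ be the nominal kernel. An unmarked norm is the
sup norm. We use the additive model of \citet{roy} and \citet{pk}.

\begin{assumption}[Uncertainty Set]
\label{as:set}
At each pair $(s,a)$, the adversary chooses from $P^o_{s,a}+\U_{s,a}$, separately
from its other choices. The set $\U_{s,a}\subset\R^{\Ss}$ is nonempty, compact
and known, and every element of $P^o_{s,a}+\U_{s,a}$ is a probability vector.
\end{assumption}

Let $\sigma_{\U}(V)=\min_{U\in\U}U^\top V$. The robust backup of $V\in\R^{\Ss}$ is
\[
(\T V)(s,a)=r(s,a)+\alpha\,(P^o_{s,a})^\top V+\alpha\,\sigma_{\U_{s,a}}(V).
\]
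It is monotone, and adding a constant $c$ to $V$ adds $\alpha c$ to $\T V$. For a
deterministic policy $\pi$ and a function $f$ on $\Ss\times\Aa$, put
$f^\pi(s)=f(s,\pi(s))$ and $T_\pi f=\T f^\pi$. The robust action value $Q_\pi$ is
the unique fixed point of the $\alpha$-contraction $T_\pi$, and
$V_\pi(s)=Q_\pi(s,\pi(s))$. The optimal robust value is the unique solution of
$V^*(s)=\max_a(\T V^*)(s,a)$ \citep{iyengar,nilim}. A policy is
$\epsilon$-optimal if $\|V^*-V_\pi\|\le\epsilon$.

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. An \emph{$\ell_p$ set} has the form
\[
\U=\{Gu:\|u\|_p\le1\},\qquad\text{so that}\qquad \sigma_\U(V)=-\|G^\top V\|_q .
\]
The matrix $G$ may depend on $(s,a)$ and may have any number of columns. Each
column is the effect of one uncertain parameter, as in the affine model of
\citet{wiesemann}. We also consider the \emph{zero-sum $\ell_p$ ball} of radius
$\rho$ on a set $Z\subseteq\Ss$,
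\[
\{U:\ U\text{ vanishes outside }Z,\ \mathbf 1^\top U=0,\ \|U\|_p\le\rho\},
\]
where $Z$ and $\rho$ may depend on $(s,a)$. For $p=2$, this is an $\ell_2$ set.
The \emph{clipped} ball adds the constraint $P^o_{s,a}+U\ge0$. With $p=2$ and
$Z=\Ss$, these are the two spherical sets of \citet{pk}. Their policy iteration
theorem treats the case in which the two coincide.

Let $\F$ be the span of $d$ known features on $\Ss\times\Aa$.

\begin{assumption}[Features]
\label{as:feat}
For every deterministic policy $\pi$, some $f\in\F$ satisfies
$\|f-Q_\pi\|\le\delta$.
\end{assumption}

The learner has a generative model. A query $(s,a)$ returns $r(s,a)$ and one
sample from $P^o_{s,a}$. Let $\mathsf N_p(d,H,\epsilon)$ be the least number of
queries with which a learner can return an $\epsilon$-optimal policy, with
probability at least $2/3$, on every RMDP with $\ell_p$ sets and $\delta=0$. The
numbers of states and actions are unrestricted. The notation $\widetilde O$ hides
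logarithmic factors, and constants that depend only on $q$ or on the degree $m$
defined below. Our main result is the following dichotomy.

\begin{theorem}
\label{thm:main}
For each $p\in[1,\infty]$ there are constants $c_p,C_p>0$ such that the following
hold for $d,H\ge C_p$ and $0<\epsilon\le10^{-3}$.
\begin{enumerate}
\item[(a)] If $q$ is an even integer, then
$\mathsf N_p(d,H,\epsilon)=\widetilde O(d^{4q+3}H^{2q+8}\epsilon^{-2})$. If also
$H\ge C_p\log d$, then $\mathsf N_p(d,H,\epsilon)\ge c_p\,d^{(q+1)/2}$.
\item[(b)] Otherwise,
$\mathsf N_p(d,H,\epsilon)\ge\exp\big(c_p\min\{d^{1/8},(H/\log H)^{1/2}\}\big)$.
\end{enumerate}
The bound in (b) also holds for zero-sum $\ell_p$ balls with $q$ not even, and for
clipped Euclidean balls with $|Z|\le3$.
\end{theorem}

In particular, among zero-sum $\ell_p$ balls with $p>4/3$, only the Euclidean
ball is sample efficient.

\section{Robust Policy Evaluation by Elimination}
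\label{sec:eval}

Throughout this section, $\pi$ is a fixed policy and $f^*\in\F$ satisfies
$\|f^*-Q_\pi\|\le\delta$.

\subsection{The Degree of an Uncertainty Set and the Challenges}

A projected robust Bellman iteration need not converge. We therefore test
candidates $f\in\F$ directly, by comparing $f(x)$ with $(T_\pi f)(x)$ at chosen
pairs $x=(s,a)$. This raises two difficulties.

(i) Finding a failed test. A wrong candidate may fail only at pairs that the
adversary can reach and the nominal model almost never visits.

(ii) Learning from a failed test. The operator $T_\pi$ is nonlinear, so a test
may rule out only a tiny neighborhood of the candidate that failed it. There are
exponentially many such neighborhoods in $\F$.

For an ellipsoid, the second difficulty disappears when the Bellman equation is
squared. The equation becomes linear in the $O(d^2)$ monomials of degree at most
two in the weights. The following definition extracts what we need.

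\begin{definition}
\label{def:deg}
A set $\U$ has \emph{degree at most $m$} if there are functions
$\lambda_1,\dots,\lambda_{m'}:\R^\Ss\to\mathbb C$, with $m'\le m$, such that:
\begin{enumerate}
\item[(a)] $\prod_i(t-\lambda_i(V))$ is a real polynomial in $(t,V)$ of total
degree at most $m$;
\item[(b)] for each $V$, one of the $\lambda_i(V)$ equals $\sigma_\U(V)$, and
$\operatorname{Re}\lambda_i(V)\ge\sigma_\U(V)$ for all $i$;
\item[(c)] $|\lambda_i(V)-\lambda_i(V')|\le2\|V-V'\|$ for all $i,V,V'$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:deg}
Consider sets that satisfy Assumption~\ref{as:set}. An $\ell_p$ set with even $q$
has degree at most $q$, and a point has degree one. The degree of the convex hull
of a finite union is at most the sum of the degrees.
\end{proposition}

Thus ellipsoids, polytopes with few vertices, and convex hulls of a few
ellipsoids all have small degree.

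\subsection{The Elimination Algorithm}

We may assume that $\dim\F=d$. Choose \emph{anchors} $x_1,\dots,x_d$ such that
\begin{equation}
\label{eq:anchor}
f=\sum_{i=1}^d f(x_i)\,b_i\quad\text{for all }f\in\F,
\qquad b_i\in\F,\quad\|b_i\|\le1 .
\end{equation}
They exist by Lemma~\ref{lem:span}, and each vector of values at the anchors is
taken by exactly one $f\in\F$.

The algorithm receives $\bar f\in\F$ with $\|\bar f-f^*\|\le\Delta$, and halves
this error with probability $1-\beta$. It searches the ball
$\B=\{f\in\F:\|f-\bar f\|\le\Delta\}$, with the parameters
\begin{equation}
\label{eq:par}
\begin{gathered}
\Lambda=1+128dH,\qquad N=7m(d+1)^m\lceil\log_2\Lambda\rceil,\qquad
\xi=\frac{\Delta}{16dH},\qquad \zeta=\frac{\Delta}{\Lambda^m\sqrt N},\\
L=\lceil H\log(16d)\rceil,\qquad
R=\Big\lceil 8d\log\frac{2(N+d)}{\beta}\Big\rceil,\qquad
n_0=\Big\lceil\frac{72d^2H^2}{\zeta^2}\log\frac{4d(N+d)RL}{\beta}\Big\rceil .
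\end{gathered}
\end{equation}
A \emph{probe} at $x$ makes $n_0$ fresh queries at $x$. With $\widehat P$ the
empirical law of the successors, it returns the map
\[
\hT f=r(x)+\alpha\,\widehat P^\top f^\pi+\alpha\,\sigma_{\U_x}(f^\pi).
\]
To find failed tests, we imitate the adversary that is worst for the candidate
$f$. We cannot sample its kernel. It is enough to move according to any
distribution $\nu$ on $\Ss\times\Aa$ that satisfies
\begin{equation}
\label{eq:nu}
\hT g-\hT f\le\alpha\,\nu^\top(g-f)+2\zeta\qquad\text{for all }g\in\B .
\end{equation}
Finding such a $\nu$ takes no further queries.

\begin{algorithm}[h]
\caption{\textsc{Refine}$(\pi,\bar f,\Delta,\beta)$}
\label{alg:refine}
\begin{algorithmic}[1]
\STATE $\V\leftarrow\B$.
\FOR{$i=1,\dots,d$}
\REPEAT
\STATE Start a round. Let $f$ minimize $f(x_i)$ over $\V$.
\STATE Run $R$ walks of $L$ steps each, all starting from $x_i$. A step at $x$
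first makes a probe $\hT$ at $x$.
\STATE \quad If $\hT f-f(x)>\xi$, \emph{reject}: set
$\V\leftarrow\{g\in\V:|\hT g-g(x)|\le2\zeta\}$ and end the round.
\STATE \quad Otherwise, choose $\nu$ as in \eqref{eq:nu} and move to a pair drawn
from $\nu$.
\UNTIL{a round ends without a rejection}
\STATE $y_i\leftarrow f(x_i)$.
\ENDFOR
\STATE Return $\sum_i y_ib_i$. (If $\V$ is ever empty or no $\nu$ exists, stop and
return $\bar f$.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:eval}
Let Assumption~\ref{as:set} hold, and let every $\U_{s,a}$ have degree at most
$m$. Then Algorithm~\ref{alg:refine} makes at most $(N+d)RLn_0$ queries. If
$\|\bar f-f^*\|\le\Delta\le2H$ and $\delta\le\zeta/2$, then with probability at
least $1-\beta$ its output is within $\Delta/2$ of $f^*$.
\end{theorem}

The proof has two parts. The choice of $f$ ensures that $f(x_i)\le f^*(x_i)$, and
a candidate that is much too low is rejected by one of the walks. Each rejection
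gives a polynomial that is large at the rejected candidate and small at all later
ones. This can happen fewer than $N$ times.

All tolerances in \eqref{eq:par} are proportional to $\Delta$. As a result, the
numbers of rounds and walks do not grow with the accuracy, and the admissible
$\delta$ is linear in it.

\section{Robust Policy Iteration}
\label{sec:pi}

For a target accuracy $\epsilon\in(0,H]$, let
$K=\lceil H\log(2H/\epsilon)\rceil$ and $J=\lceil\log_2(16H^3/\epsilon)\rceil$.

\begin{algorithm}[h]
\caption{Robust policy iteration by elimination}
\label{alg:pi}
\begin{algorithmic}[1]
\STATE Let $\pi_0$ be any deterministic policy.
\FOR{$k=0,\dots,K-1$}
\STATE $\bar f\leftarrow0$.
\STATE For $j=0,\dots,J-1$, set
$\bar f\leftarrow\textsc{Refine}(\pi_k,\bar f,2^{1-j}H,\beta/(KJ))$.
\STATE Let $\pi_{k+1}(s)$ maximize $\bar f(s,a)$ over $a$.
\ENDFOR
\STATE Return $\pi_K$.
\end{algorithmic}
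\end{algorithm}

\begin{theorem}
\label{thm:pi}
Let Assumptions~\ref{as:set} and~\ref{as:feat} hold, and let every $\U_{s,a}$ have
degree at most $m$. Put
$\Gamma=16H^2\Lambda^m\sqrt N=\widetilde O(d^{3m/2}H^{m+2})$. If
$\epsilon\ge\Gamma\delta$, then Algorithm~\ref{alg:pi} returns an
$\epsilon$-optimal policy with probability at least $1-\beta$. It makes
$\widetilde O(d^{4m+3}H^{2m+8}\epsilon^{-2})$ queries.
\end{theorem}

For spherical and ellipsoidal sets, the loss is therefore
$\epsilon+\widetilde O(d^3H^4)\,\delta$ after
$\widetilde O(d^{11}H^{12}\epsilon^{-2})$ queries. We have not optimized these
exponents. The proof uses Assumption~\ref{as:feat} only for the policies $\pi_k$.

Compared with the theorem of \citet{pk}, there is no domination condition, no
restriction on $\alpha$, and no concentrability condition. In exchange, we use a
generative model and measure $\delta$ in the sup norm, as \citet{lattimore} do.
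We also make no claim about running time. The set $\V$ is not convex, and related
non-robust problems are computationally hard \citep{kane}.

\section{Lower Bounds}
\label{sec:lower}

The algorithm relies on a rigidity property of sets of small degree. If a
polynomial identity holds at enough points, then it holds everywhere. The next
proposition shows that $\ell_q$ norms lack this rigidity unless $q$ is even. A
norm grows at most linearly along a line, and yet it can follow a parabola
exactly at as many points as we like.

\begin{proposition}
\label{prop:parabola}
For each $q\in[1,\infty]$ there are $\eta\in(0,1]$ and $M\ge1$ with the following
property. Let $X\subset[\eta/2,\eta]$ have $k$ elements, where $k\le q+1$ if $q$
is an even integer. Then there are $v,v'\in[-M,M]^{k+1}$ such that
\[
\|v+xv'\|_q=1+x^2\qquad\text{for all }x\in X .
\]
\end{proposition}

\begin{theorem}
\label{thm:lower}
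For each $p\in[1,\infty]$ there is a constant $C$ with the following property. Let
$k,n,b$ be positive integers and put $B=2^b$. Suppose that
\[
n\ge Ck^2,\qquad d\ge(nB)^2,\qquad H\ge nb,
\]
and that $k\le q+1$ if $q$ is an even integer. Then
$\mathsf N_p(d,H,10^{-3})\ge\frac16(B/n)^k$. The same bound holds for zero-sum
$\ell_p$ balls. For clipped Euclidean balls with $|Z|\le3$, it holds without the
restriction $k\le q+1$. These bounds hold with two actions, and even if $P^o$ is
known.
\end{theorem}

The hard instances hide a string $\theta$ of length $n$. A state records a guess,
and its value is a quadratic function of the number $S$ of correct symbols. Two
operations alternate. In the first, the adversary rewrites a random symbol of the
guess. This loses a little of the quadratic term and gains a linear term. In the
second, the norm from Proposition~\ref{prop:parabola} turns the linear term back
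into a quadratic one. As long as $S<k$, the two operations together make up for
the discount exactly. The values then depend on $\theta$ although the rewards do
not. The learner sees nothing until it guesses $k$ symbols at once.

\begin{remark}
\label{rem:small}
The hardness does not need large perturbations. For any $\lambda\in(0,1]$, the
uncertainty sets in the hard instances can be scaled by $\lambda$, at the price
of replacing $H$ by $1+(H-1)/\lambda$.
\end{remark}

\section{Conclusion and Future Work}

For $\ell_p$ uncertainty sets, features that represent the robust values make
learning sample efficient exactly when the conjugate exponent is even. For the
spherical sets of RLSPI that fit in the simplex, the restriction on the discount
factor is thus unnecessary when a generative model is available. For total
variation sets, interval sets and clipped spheres, a polynomial guarantee needs
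some further assumption.

Several questions remain. For zero-sum balls with $q=4,6,\dots$, the support
function involves a minimization over constant shifts, and our upper bound does
not apply. We do not know which additional conditions would make the algorithm
run in polynomial time. It would also be interesting to classify all convex
uncertainty sets, and to determine the exact exponent for ellipsoids.

\begin{thebibliography}{99}\small
\bibitem[Awerbuch and Kleinberg(2008)]{ak} B.~Awerbuch and R.~Kleinberg. Online
linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem[Bertsekas and Tsitsiklis(1996)]{bt} D.~Bertsekas and J.~Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem[Blanchet et~al.(2023)]{blanchet} J.~Blanchet, M.~Lu, T.~Zhang and
H.~Zhong. Double pessimism is provably efficient for distributionally robust
offline reinforcement learning. \emph{NeurIPS}, 2023.
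\bibitem[Clavier et~al.(2024)]{clavier} P.~Clavier, E.~Le~Pennec and M.~Geist.
Towards minimax optimality of model-based robust reinforcement learning.
\emph{UAI}, 2024.
\bibitem[Gradshteyn and Ryzhik(2007)]{gr} I.~Gradshteyn and I.~Ryzhik.
\emph{Table of Integrals, Series, and Products}. 7th edition, 2007.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming.
\emph{Math. Oper. Res.}, 30, 2005.
\bibitem[Kane et~al.(2022)]{kane} D.~Kane, S.~Liu, S.~Lovett and G.~Mahajan.
Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
\bibitem[Koldobsky(2005)]{koldobsky} A.~Koldobsky. \emph{Fourier Analysis in
Convex Geometry}. AMS, 2005.
\bibitem[Kumar et~al.(2022)]{kumar} N.~Kumar, K.~Levy, K.~Wang and S.~Mannor.
Efficient policy iteration for robust Markov decision processes via
regularization. arXiv:2205.14327, 2022.
\bibitem[Lattimore et~al.(2020)]{lattimore} T.~Lattimore, C.~Szepesv\'ari and
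G.~Weisz. Learning with good feature representations in bandits and in RL with a
generative model. \emph{ICML}, 2020.
\bibitem[Li et~al.(2026)]{lhkl} M.~Li, Y.~Hu, D.~Kuhn and Y.~Li. Robust Markov
decision processes on continuous state spaces. arXiv:2605.28706, 2026.
\bibitem[Li et~al.(2020)]{lww} Y.~Li, R.~Wang and D.~Woodruff. Tight bounds for
the subspace sketch problem with applications. \emph{SODA}, 2020.
\bibitem[Liu and Xu(2024)]{liuxu} Z.~Liu and P.~Xu. Distributionally robust
off-dynamics reinforcement learning: provable efficiency with linear function
approximation. \emph{AISTATS}, 2024.
\bibitem[Mandal et~al.(2025)]{mandal} S.~Mandal, Y.~Murthy and R.~Srikant.
Finite-time convergence of single-trajectory chi-square robust Q-learning with
linear function approximation. arXiv:2510.01721.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A.~Nilim and L.~El~Ghaoui. Robust
control of Markov decision processes with uncertain transition matrices.
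\emph{Oper. Res.}, 53, 2005.
\bibitem[Panaganti and Kalathil(2021)]{pk} K.~Panaganti and D.~Kalathil. Robust
reinforcement learning using least squares policy iteration with provable
performance guarantees. \emph{ICML}, 2021.
\bibitem[Panaganti et~al.(2022)]{rfqi} K.~Panaganti, Z.~Xu, D.~Kalathil and
M.~Ghavamzadeh. Robust reinforcement learning using offline data.
\emph{NeurIPS}, 2022.
\bibitem[Roy et~al.(2017)]{roy} A.~Roy, H.~Xu and S.~Pokutta. Reinforcement
learning under model mismatch. \emph{NeurIPS}, 2017.
\bibitem[Rudin(1976)]{rudin} W.~Rudin. $L^p$-isometries and equimeasurability.
\emph{Indiana Univ. Math. J.}, 25, 1976.
\bibitem[Russo and Van~Roy(2013)]{russo} D.~Russo and B.~Van~Roy. Eluder dimension
and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Tamar et~al.(2014)]{tamar} A.~Tamar, S.~Mannor and H.~Xu. Scaling up
robust MDPs using function approximation. \emph{ICML}, 2014.
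\bibitem[Weisz et~al.(2021a)]{was} G.~Weisz, P.~Amortila and C.~Szepesv\'ari.
Exponential lower bounds for planning in MDPs with linearly-realizable optimal
action-value functions. \emph{ALT}, 2021.
\bibitem[Weisz et~al.(2021b)]{tensorplan} G.~Weisz, P.~Amortila, B.~Janzer,
Y.~Abbasi-Yadkori, N.~Jiang and C.~Szepesv\'ari. On query-efficient planning in
MDPs under linear realizability of the optimal state-value function.
\emph{COLT}, 2021.
\bibitem[Weisz et~al.(2022)]{wsg} G.~Weisz, C.~Szepesv\'ari and A.~Gy\"orgy.
TensorPlan and the few actions lower bound for planning in MDPs under linear
realizability of optimal value functions. \emph{ALT}, 2022.
\bibitem[Wiesemann et~al.(2013)]{wiesemann} W.~Wiesemann, D.~Kuhn and B.~Rustem.
Robust Markov decision processes. \emph{Math. Oper. Res.}, 38, 2013.
\bibitem[Zhou et~al.(2023)]{zhou} R.~Zhou, T.~Liu, M.~Cheng, D.~Kalathil,
P.~R.~Kumar and C.~Tian. Natural actor-critic for robust reinforcement learning
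with function approximation. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs of the Results in Section \ref{sec:eval}}

\subsection{Proof of Proposition \ref{prop:deg}}

Every $U\in\U$ is a difference of two probability vectors, so $\|U\|_1\le2$ and
$\sigma_\U$ is $2$-Lipschitz. For an $\ell_p$ set with even $q$, take
$\lambda_j(V)=e^{2\pi \mathrm i j/q}\|G^\top V\|_q$ for $j=1,\dots,q$. Then
\[
\prod_j(t-\lambda_j(V))=t^q-\sum_l(G^\top V)_l^q
\]
is a polynomial of degree $q$. The root with $j=q/2$ equals $\sigma_\U(V)$ and has
the smallest real part. Each root is $\sigma_\U$ times a constant of modulus one,
so it is $2$-Lipschitz. For a point $U$, take $\lambda_1(V)=U^\top V$. For the
convex hull of a union, $\sigma_\U$ is the minimum of the corresponding functions
of the parts, so we concatenate their lists of roots. \qed

\subsection{Proof of Theorem \ref{thm:eval}}

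We first recall the barycentric spanner of \citet{ak}.

\begin{lemma}
\label{lem:span}
Any finite set of vectors contains a basis of its span in which every vector of
the set has all its coordinates in $[-1,1]$.
\end{lemma}
\begin{proof}
Choose a basis from the set whose determinant has the largest absolute value, and
apply Cramer's rule.
\end{proof}

Applied to the feature vectors of all pairs, the lemma gives \eqref{eq:anchor}.

\begin{lemma}
\label{lem:tri}
Let $A$ be a real $N\times N$ matrix of rank at most $D$. Suppose that $A_{jj}=1$,
that $|A_{jt}|\le Y$ for all $j,t$, and that $|A_{jt}|\le(2N)^{-1/2}$ for $j<t$.
Then $2^N\le(1+2DNY^2)^D$.
\end{lemma}
\begin{proof}
We may take $D$ to be the rank. Apply Lemma~\ref{lem:span} to the columns. This
gives $A_{jt}=u_j^\top w_t$ with $w_t\in[-1,1]^D$ and $u_j\in[-Y,Y]^D$. Let
$\Sigma_t=\frac1{2D}I+\sum_{j<t}u_ju_j^\top$. Then
$w_t^\top\Sigma_tw_t\le\frac12+\frac12=1$. Since $u_t^\top w_t=1$, the
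Cauchy--Schwarz inequality gives $u_t^\top\Sigma_t^{-1}u_t\ge1$. Hence
$\det\Sigma_{t+1}\ge2\det\Sigma_t$, and
\[
2^N(2D)^{-D}\le\det\Sigma_{N+1}\le(\operatorname{tr}\Sigma_{N+1}/D)^D
\le\big(\tfrac1{2D}+NY^2\big)^D .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:few}
Every run of Algorithm~\ref{alg:refine} has fewer than $N$ rejections.
\end{lemma}
\begin{proof}
Suppose that there are $N$. Let the $j$th one reject the candidate $f_j$ at the
pair $z_j$, using the probe $\hT_j$ with empirical law $\widehat P_j$. Write
$e_j(f)=\hT_jf-f(z_j)$. By the rules of the algorithm,
\[
e_j(f_j)>\xi,\qquad |e_j(f_t)|\le2\zeta\quad\text{for }t>j .
\]
With the roots $\lambda_i$ of $\U_{z_j}$, define
\[
e_{j,i}(f)=r(z_j)+\alpha\widehat P_j^\top f^\pi+\alpha\lambda_i(f^\pi)-f(z_j),
\qquad \Pi_j(f)=\prod_ie_{j,i}(f).
\]
By Definition~\ref{def:deg}(a), $\Pi_j$ is a real polynomial of degree at most $m$
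on $\F$. These polynomials form a space of dimension at most $D=(d+1)^m$.

By (b), every factor satisfies $|e_{j,i}(f_j)|\ge e_j(f_j)>\xi$. By (c), every
factor is $4$-Lipschitz. As $\B$ has diameter at most $2\Delta$, all $f\in\B$
satisfy
\[
|e_{j,i}(f)|\le|e_{j,i}(f_j)|+8\Delta\le(1+8\Delta/\xi)\,|e_{j,i}(f_j)|
=\Lambda\,|e_{j,i}(f_j)| .
\]
So the matrix $A_{jt}=\Pi_j(f_t)/\Pi_j(f_j)$ has unit diagonal, rank at most $D$,
and entries bounded by $\Lambda^m$.

Now let $t>j$. By (b), one factor of $\Pi_j(f_t)$ equals $e_j(f_t)$. Using
$\xi\ge8\Delta/\Lambda$, we get
\[
|A_{jt}|\le\frac{2\zeta}{\xi}\Lambda^{m-1}\le\frac1{4\sqrt N}.
\]
Lemma~\ref{lem:tri} therefore gives $2^N\le(1+2DN\Lambda^{2m})^D$. We have
$\Lambda\ge129$ and $D\le\Lambda^m$, so $3N\le21m\Lambda^{m+1}\le\Lambda^{3m}$.
It follows that $2^N\le\Lambda^{6mD}$. This contradicts $N\ge7mD\log_2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eval}]
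By Lemma~\ref{lem:few}, there are at most $N+d$ rounds. Each has at most $RL$
probes, which proves the bound on the number of queries.

\emph{Accuracy of the probes.} Call a probe at $x$ \emph{accurate} if
$|\hT f-(T_\pi f)(x)|\le\zeta$ for all $f\in\B$. Every $f\in\B$ satisfies
$\|f\|\le\|f^*\|+2\Delta\le6H$. By \eqref{eq:anchor}, the probe is accurate if
$|(\widehat P-P^o_x)^\top b_i^\pi|\le\zeta/(6dH)$ for all $i$. By Hoeffding's
inequality and the choice of $n_0$, this fails with conditional probability at
most $\beta/(2(N+d)RL)$. So all probes are accurate with probability at least
$1-\beta/2$.

An accurate probe has two properties. First, $\|T_\pi f^*-f^*\|\le2\delta\le\zeta$,
and so
\begin{equation}
\label{eq:keep}
|\hT f^*-f^*(x)|\le2\zeta .
\end{equation}
Thus accurate probes never remove $f^*$ from $\V$. Second, a distribution as in
\eqref{eq:nu} exists. To see this, let $P\in P^o_x+\U_x$ minimize $P^\top f^\pi$.
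For every $g$,
\[
(T_\pi g)(x)-(T_\pi f)(x)\le\alpha P^\top(g^\pi-f^\pi).
\]
Hence the law of $(s',\pi(s'))$ with $s'\sim P$ satisfies \eqref{eq:nu}.

\emph{Low candidates are rejected.} Condition on the history before a round, with
anchor $x_i$ and candidate $f$. Put $h=f^*-f$, so that $\|h\|\le2\Delta$. Suppose
that $h(x_i)>\Delta/(2d)$. Call a probe \emph{special} if it is inaccurate or
causes a rejection. If the probe at $x$ is not special, then \eqref{eq:keep},
\eqref{eq:nu} and $4\zeta\le\xi$ give
\begin{equation}
\label{eq:drift}
h(x)\le(\hT f^*+2\zeta)-(\hT f-\xi)\le\alpha\,\nu^\top h+2\xi .
\end{equation}
Consider one walk $X_0=x_i,X_1,\dots$. Let $\tau$ be the index of its first
special probe, with $\tau=L$ if there is none. Multiply \eqref{eq:drift} at $X_t$
by $\alpha^t\mathbf 1\{t<\tau\}$, take expectations, and sum over $t$. This gives
\[
\frac{\Delta}{2d}<h(x_i)\le2\xi H+\E[\alpha^\tau h(X_\tau)]
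\le2\xi H+2\Delta\alpha^L+2\Delta\Pr(\tau<L).
\]
The terms $2\xi H$ and $2\Delta\alpha^L$ are each at most $\Delta/(8d)$, so
$\Pr(\tau<L)>1/(8d)$. The round therefore has no special probe with probability
at most $(1-1/(8d))^R\le\beta/(2(N+d))$.

\emph{Conclusion.} By a union bound, with probability at least $1-\beta$ all
probes are accurate, and every candidate with $h(x_i)>\Delta/(2d)$ is rejected.
On this event, $f^*$ stays in $\V$ and the algorithm does not stop early. Hence
$0\le f^*(x_i)-y_i\le\Delta/(2d)$ for all $i$. By \eqref{eq:anchor}, the output is
within $\Delta/2$ of $f^*$.
\end{proof}

\section{Proof of the Result in Section \ref{sec:pi}}

\begin{proof}[Proof of Theorem \ref{thm:pi}]
Every call of \textsc{Refine} has $\Delta>\epsilon/(8H^2)$, and hence
$\zeta/2>\epsilon/\Gamma\ge\delta$. For each $k$, fix $f_k^*\in\F$ within $\delta$
of $Q_{\pi_k}$. The first call for $\pi_k$ is valid because
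$\|f_k^*\|\le H+\delta\le2H$. By Theorem~\ref{thm:eval}, all $KJ$ calls succeed
with probability at least $1-\beta$. In that case, the function that defines
$\pi_{k+1}$ is within
\[
\frac{\epsilon}{8H^2}+\delta\le\epsilon':=\frac{\epsilon}{4H^2}
\]
of $Q_{\pi_k}$.

The remaining step is the standard analysis of approximate policy iteration
\citep{bt}. Write $V_k=V_{\pi_k}$, $(\T_kV)(s)=(\T V)(s,\pi_{k+1}(s))$ and
$(\T_*V)(s)=\max_a(\T V)(s,a)$. The greedy step gives
\[
\T_kV_k\ge\T_*V_k-2\epsilon'\ge V_k-2\epsilon' .
\]
Iterating $\T_k$ yields $V_{k+1}\ge V_k-2\epsilon'H$. Therefore
\[
V_{k+1}=\T_kV_{k+1}\ge\T_kV_k-2\alpha\epsilon'H\ge\T_*V_k-2\epsilon'H .
\]
Since $V_{k+1}\le V^*$, we obtain
$\|V^*-V_{k+1}\|\le\alpha\|V^*-V_k\|+2\epsilon'H$. Thus
$\|V^*-V_K\|\le\alpha^KH+2\epsilon'H^2\le\epsilon$.

There are at most $KJ(N+d)RL=\widetilde O(d^{m+1}H^2)$ probes. Each makes
$n_0=\widetilde O(d^{3m+2}H^{2m+6}\epsilon^{-2})$ queries.
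\end{proof}

\section{Proofs of the Results in Section \ref{sec:lower}}

\subsection{Proof of Proposition \ref{prop:parabola}}

For $q=\infty$, take $\eta=1$ and $M=2$. For each $x_i\in X$, let $v_i=1-x_i^2$
and $v_i'=2x_i$, and let the last coordinates be zero. For $x\in X$, the number
$v_i+xv_i'=1+x^2-(x-x_i)^2$ lies in $[0,1+x^2]$, and it equals $1+x^2$ when
$x=x_i$.

Now let $q<\infty$. All constants below depend only on $q$. For a function $\mu$
on $I=[-\pi/2,\pi/2]$, put
\[
N_\mu(x)=\int_I|\cos\psi+x\sin\psi|^q\,\mu(\psi)\,d\psi .
\]

\emph{Step 1: reduction to a density.} It suffices to find $\mu\ge0$, with
$\int_I\mu$ bounded by a constant, such that $N_\mu(x)=(1+x^2)^q$ on $X$. Indeed,
by Carath\'eodory's theorem in $\R^k$, we can replace $\mu$ by $k+1$ point masses
$\mu_i$ at angles $\psi_i$, keeping the total mass and these $k$ integrals. We
then take $v_i=\mu_i^{1/q}\cos\psi_i$ and $v_i'=\mu_i^{1/q}\sin\psi_i$.

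\emph{Step 2: a positive density that nearly works.} Let
$\gamma_0=\int_I\cos^q\psi\,d\psi$. For $0<y\le1$, rotation invariance gives
\[
\gamma_0\,(y+x^2)^{q/2}=\int_I|\sqrt y\cos\psi'+x\sin\psi'|^q\,d\psi' .
\]
Substituting $\tan\psi'=\sqrt y\tan\psi$, we find that
$(y+x^2)^{q/2}=N_{\mu_y}(x)$, where
\[
\mu_y(\psi)=\frac{y^{(q+1)/2}}{\gamma_0\,(\cos^2\psi+y\sin^2\psi)^{q/2+1}}
\ \ge\ \frac{y^{(q+1)/2}}{\gamma_0}.
\]
Let $Z_0=\int_0^1z^{q/2}(1-z)^{q/2-1}dz$, and define
\[
\bar\mu=\frac1{Z_0}\int_0^1\mu_y\,(1-y)^{q/2-1}\,dy .
\]
Then $\bar\mu\ge c_0$ for a constant $c_0>0$. Its mass is finite, because
$N_{\bar\mu}(0)+N_{\bar\mu}(1)$ is finite and
$|\cos\psi|^q+|\cos\psi+\sin\psi|^q$ is bounded away from zero.

The substitution $y=-x^2+(1+x^2)z$ shows that
\[
\frac1{Z_0}\int_{-x^2}^1(y+x^2)^{q/2}(1-y)^{q/2-1}\,dy=(1+x^2)^q .
\]
The part of this integral over $[0,1]$ is $N_{\bar\mu}(x)$. For $x\ge0$, the
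remainder is therefore
\begin{equation}
\label{eq:rem}
E(x):=(1+x^2)^q-N_{\bar\mu}(x)
=\frac{x^{q+2}}{Z_0}\int_0^1(1-z)^{q/2}(1+x^2z)^{q/2-1}\,dz ,
\end{equation}
which is $x^{q+2}$ times a smooth function. It remains to find a real function
$\nu$ with $|\nu|\le c_0$ and $N_\nu=E$ on $X$. Then $\mu=\bar\mu+\nu$ is as
required in Step 1.

\emph{Step 3: the correction when $q$ is not even.} For integers $j$, Cauchy's
cosine integral \citep[3.631.9]{gr} is
\[
\gamma_j:=\int_I\cos^q\psi\;e^{2\mathrm ij\psi}\,d\psi
=\frac{\pi\,\Gamma(q+1)}{2^q\,\Gamma(1+q/2+j)\,\Gamma(1+q/2-j)} ,
\]
where $\Gamma$ is here Euler's gamma function. Since $q/2$ is not an integer, no
$\gamma_j$ vanishes. By the reflection formula, for large $j$ the number
$|\gamma_j|=|\gamma_{-j}|$ is a positive constant times
$\Gamma(j-q/2)/\Gamma(j+1+q/2)$. Hence $|\gamma_j|\ge c\,(1+|j|)^{-q-1}$ for all
$j$.

Fix a smooth function $\chi$ that is supported in $[1/8,2]$ and equals one on
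$[1/4,1]$. For $\eta\le1/2$, let $\Psi$ be the $\pi$-periodic function given on
$I$ by
\[
\Psi(\varphi)=\chi(\varphi/\eta)\,E(\tan\varphi)\cos^q\varphi .
\]
It is smooth, and its support in $I$ has length at most $2\eta$. By
\eqref{eq:rem}, its $l$th derivative is $O(\eta^{q+2-l})$ for each fixed $l$.
Take an integer $l>q+2$ and integrate by parts. The coefficients in
$\Psi(\varphi)=\sum_j\Psi_je^{2\mathrm ij\varphi}$ then satisfy
$|\Psi_j|\le C\eta^{q+3}(1+\eta|j|)^{-l}$.

Define $\nu(\psi)=\sum_j\gamma_j^{-1}\Psi_je^{2\mathrm ij\psi}$. This function is
real, and
\[
|\nu|\le C'\eta^{q+3}\sum_j(1+|j|)^{q+1}(1+\eta|j|)^{-l}\le C''\eta .
\]
Choose $\eta\le c_0/C''$. Integrating term by term, we get
\[
N_\nu(\tan\varphi)\cos^q\varphi
=\int_I|\cos(\psi-\varphi)|^q\,\nu(\psi)\,d\psi=\Psi(\varphi).
\]
If $x\in[\eta/2,\eta]$, then $\arctan x\in[\eta/4,\eta]$, and so $N_\nu(x)=E(x)$.

\emph{Step 4: the correction when $q$ is even.} The functions
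$\cos^{q-i}\psi\sin^i\psi$, for $0\le i\le q$, are linearly independent. So
$\nu\mapsto N_\nu$ is a linear bijection from their span onto the polynomials of
degree at most $q$. Interpolate $E$ on $X$ by a polynomial of degree at most
$k-1\le q$. By \eqref{eq:rem}, the derivatives of $E$ of order at most $q$ are
$O(\eta^2)$ on $[0,\eta]$. The same bound follows for the divided differences,
and by Newton's formula for the coefficients of the interpolant. Its preimage
$\nu$ thus satisfies $|\nu|=O(\eta^2)$, which is at most $c_0$ for small $\eta$.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We describe the instances with costs, which the agent minimizes and the adversary
maximizes. All costs will lie in $[-64n,64n]$. The rewards
$r=\frac12-\mathrm{cost}/(128n)$ then lie in $[0,1]$, and a robust cost-to-go $W$
corresponds to the robust value $H/2-W/(128n)$.

Take $C\ge200$, to be enlarged in Step 3. From $H\ge nb$ we have
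$\alpha\ge\alpha^b\ge1-1/n$ and $\alpha^{nb}\ge1/4$. Put
\[
\kappa=\alpha(1-3/n),\qquad g=1/\alpha-\kappa\in[3/n,\,6/n],\qquad F(S)=S^2+2cS,
\]
where $c\in[1,n]$ is chosen in Step 3.

The instances are indexed by $\theta\in\{1,\dots,B\}^n$. A \emph{box} is a product
$X=X_1\times\dots\times X_n$ of dyadic subintervals of $\{1,\dots,B\}$, and a
\emph{point} is a box with one element. Let $S(X)=\#\{j:\theta_j\in X_j\}$. The
states are the boxes, some \emph{relays} attached to each point, an initial state
$s_0$, and an absorbing state with cost zero. The two actions have the same
effect everywhere except at $s_0$, and no transition enters $s_0$.

We will write down a function $W$ and check its Bellman equation
\[
W(s)=\mathrm{cost}(s)+\alpha\max_{P\in P^o_s+\U_s}P^\top W
\]
at every $s\ne s_0$. By uniqueness, $W$ is then the robust cost-to-go of every
policy on these states. We set $W=0$ at the absorbing state, and
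\[
W(X)=\alpha^{\log_2|X|}\,F(S(X))\qquad\text{on boxes.}
\]

\emph{Step 1: boxes that are not points.} Split the first factor that is not a
singleton into its two halves, obtaining boxes $X'$ and $X''$. The cost is zero,
and the nominal law is uniform on $X',X''$. The uncertainty set on these two
states is $\{(t,-t):|t|\le1/2\}$, which belongs to each family in the theorem.
The adversary can thus pick either box. Since $F$ is increasing on $[0,\infty)$
and $\max\{S(X'),S(X'')\}=S(X)$, the Bellman equation holds.

\emph{Step 2: relays.} Let $u$ be a point and write $S=S(u)$. Given numbers
\begin{equation}
\label{eq:range}
\kappa-2g\le\kappa_2\le\kappa,\qquad0\le\kappa_1\le1,\qquad|\kappa_0|\le n,
\end{equation}
we construct a relay with $\U=\{0\}$ and
\[
W=\kappa_2F(S)+\kappa_1S+\kappa_0 .
\]
Its cost and its transition law will not depend on $\theta$.

Let $u^j$ be the box obtained from $u$ by replacing the $j$th factor with
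$\{1,\dots,B\}$. Then $S(u^j)=S$ for $S$ values of $j$, and $S(u^j)=S+1$ for the
others. Hence
\[
\frac1n\sum_jF(S(u^j))=F(S)+\Big(1-\frac Sn\Big)(2S+2c+1)
=\Big(1-\frac2n\Big)F(S)+\omega S+2c+1,
\]
where $\omega=2+(2c-1)/n\ge2$. The relay moves to $u$ with probability $p_1$, to
each $u^j$ with probability $p_2/n$, and otherwise to the absorbing state. We set
\[
p_2=\frac{\kappa_1}{\alpha^{b+1}\omega},\qquad
p_1=\frac{\kappa_2}{\alpha}-p_2\alpha^b\Big(1-\frac2n\Big),\qquad
\mathrm{cost}=\kappa_0-\frac{\kappa_1(2c+1)}{\omega}.
\]
The Bellman equation follows by substitution, and $|\mathrm{cost}|\le3n$.

These are valid probabilities. We have $0\le p_2\le1/(2\alpha^{b+1})\le1$ and
$p_1\ge(\kappa_2-1/2)/\alpha\ge0$. Since $\alpha^b(1-2/n)\ge1-3/n$, we also have
$p_1+p_2\le\kappa/\alpha+3p_2/n\le1$.

\emph{Step 3: points.} The successors of a point $u$ are its relays. We choose
them, the nominal law and the uncertainty set in the same way for all $u$ and
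$\theta$, so that for some constant $c_*$,
\begin{equation}
\label{eq:gadget}
\max_{P\in P^o_u+\U_u}P^\top W=F(S)/\alpha+c_*\qquad\text{whenever }S=S(u)<k .
\end{equation}
Note that $F(S)/\alpha=\kappa F(S)+gS^2+2cgS$.

\emph{(a) $\ell_p$ sets and zero-sum $\ell_p$ balls.} Let $c=k+1/(4g)$, which lies
in $[1,n]$, and let $w=2k/\eta$. Apply Proposition~\ref{prop:parabola} to the
numbers $(S+k)/w$ with $S=0,\dots,k-1$. The vector
$y(S)=w^2v+w(S+k)v'\in\R^{k+1}$ satisfies
\[
\|y(S)\|_q=w^2+(S+k)^2\qquad\text{for }S=0,\dots,k-1 .
\]
Put $\rho=1/(2k+2)$ and $\tau=2^{-1/q}g/\rho\le24k/n$. Use $2k+2$ relays, with
values
\[
\kappa F(S)+S/2\pm\tau y_i(S),\qquad i=1,\dots,k+1 .
\]
Here $|\kappa_1-1/2|\le\tau wM$ and $|\kappa_0|\le2\tau w^2M$. Since $n\ge Ck^2$,
condition \eqref{eq:range} holds if $C$ is large enough in terms of $\eta$ and
$M$.

The nominal law is uniform on these relays. The uncertainty set is either the
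zero-sum $\ell_p$ ball of radius $\rho$ on them, or its subset
$\{(z,-z):\|z\|_p\le2^{-1/p}\rho\}$, which is an $\ell_p$ set. No perturbation has
a coordinate larger than $\rho$ in absolute value, so Assumption~\ref{as:set}
holds. On the larger set, H\"older's inequality gives
\[
U^\top W\le\rho\,\tau\,2^{1/q}\|y(S)\|_q=g\,\|y(S)\|_q,
\]
and the smaller set attains this bound. So in both cases, for $S<k$, the left
side of \eqref{eq:gadget} equals
\[
\kappa F(S)+S/2+gw^2+g(S+k)^2 .
\]
Since $2cg=2gk+1/2$, this is \eqref{eq:gadget} with $c_*=g(w^2+k^2)$.

\emph{(b) Clipped Euclidean balls.} Let $c=4k$. Put $A_1=\sqrt3\,g(c^2-S^2)$ and
$A_2=2gcS$. Use three relays, with values
\[
W_0=\kappa F(S)+2cgS,\qquad W_\pm=W_0+A_1\pm A_2 .
\]
The coefficients of $W_\pm$ are $\kappa_2=\kappa-\sqrt3g$,
$\kappa_1=2cg(1+\sqrt3\pm1)$ and $\kappa_0=\sqrt3gc^2$. As $n\ge200k$, all three
relays satisfy \eqref{eq:range}.

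The nominal law is the point mass on the first relay. The uncertainty set is the
clipped ball of radius $1/\sqrt2$ on the three relays. Subtracting the mean from
$(W_0,W_+,W_-)$ gives the vector
\[
(-2A_1/3,\ A_1/3+A_2,\ A_1/3-A_2),
\]
whose squared length is $\frac23A_1^2+2A_2^2=2g^2(c^2+S^2)^2$. The best
perturbation in the unclipped ball is the positive multiple of this vector with
length $1/\sqrt2$. For $S<k$ we have $c^2-S^2\ge15k^2\ge2\sqrt3\,cS$, so
$A_1/3\ge A_2\ge0$. The last two coordinates of the perturbation are then
nonnegative, and the first exceeds $-1$. It therefore belongs to the clipped
ball. The left side of \eqref{eq:gadget} equals $W_0+g(c^2+S^2)$, which is
\eqref{eq:gadget} with $c_*=gc^2$.

In both constructions, we \emph{define} the cost of every point by its Bellman
equation:
\[
\mathrm{cost}(u)=F(S(u))-\alpha\max_{P\in P^o_u+\U_u}P^\top W .
\]
We have $0\le F\le3n^2$ on $[0,n]$. By \eqref{eq:range}, every relay value is
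within $3g\cdot3n^2+2n\le56n$ of $F(S)/\alpha$, so $|\mathrm{cost}(u)|\le56n$. By
\eqref{eq:gadget}, the cost equals $-\alpha c_*$ whenever $S(u)<k$.

\emph{Step 4: the initial state and the features.} At $s_0$, both actions have
cost zero and $\U=\{0\}$. They lead to the two boxes whose first factor is a half
of $\{1,\dots,B\}$ and whose other factors are full. One of these has $S=n$ and
the other has $S=n-1$. The costs-to-go of the two actions differ by
\[
\alpha^{nb}\big(F(n)-F(n-1)\big)\ge n/2 ,
\]
so their values differ by at least $1/256$. The better action is the one whose
half does not contain $\theta_1$. A $10^{-3}$-optimal policy, even a randomized
one, must give it probability greater than $1/2$.

Every action value is independent of the policy. It is a polynomial of degree at
most two in the $nB$ indicators $\mathbf 1\{\theta_j=t\}$, and its coefficients do
not depend on $\theta$. The indicators with $j=1$ sum to one, so we can write this
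polynomial as a quadratic form. Its $(nB)^2$ coefficients serve as the features.
They are the same for all $\theta$, and Assumption~\ref{as:feat} holds with
$\delta=0$.

\emph{Step 5: the learner.} The instances differ only in the costs of points with
$S(u)\ge k$. Let $\theta$ be uniform, and consider a learner that makes at most
$T$ queries. Define a reference run of this learner, in which every point has
cost $-\alpha c_*$ and at most $T$ queries are allowed. This run is independent of
$\theta$. Its output is therefore $10^{-3}$-optimal for the instance $\theta$ with
probability at most $1/2$.

Couple the real run to the reference run by using the same randomness. The two
agree unless the reference run queries a point with $S(u)\ge k$. For each fixed
point,
\[
\Pr(S(u)\ge k)\le\binom nkB^{-k}\le(n/B)^k .
\]
So the learner succeeds with probability at most $1/2+T(n/B)^k$. Success
probability $2/3$ requires $T\ge\frac16(B/n)^k$. \qed

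\subsection{Proof of Remark \ref{rem:small}}

At each state $s\ne s_0$, replace every transition law $P$ by
$(1-\lambda)e_s+\lambda P$, where $e_s$ is the point mass at $s$. This scales the
uncertainty set by $\lambda$ and keeps it in the same family. Let $\alpha'$ be the
discount factor with horizon $1+(H-1)/\lambda$, and put
$\vartheta=1-\alpha'(1-\lambda)\in(0,1]$. Then $\alpha'\lambda=\vartheta\alpha$.
If we multiply all costs by $\vartheta$, the same function $W$ solves the new
Bellman equations. Since $\alpha'\ge\alpha$, the gap at $s_0$ does not shrink, and
Steps 4 and 5 apply unchanged. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The upper bound in (a) follows from Proposition~\ref{prop:deg} and
Theorem~\ref{thm:pi}, with $m=q$ and $\beta=1/3$.

For the lower bound in (a), apply Theorem~\ref{thm:lower} with $k=q+1$ and
$n=\lceil Ck^2\rceil$. Let $B$ be the largest power of two with $(nB)^2\le d$.
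Then $B>\sqrt d/(2n)$ and $nb\le n\log_2d$, which gives the claim.

For (b) and the final statement, let $n$ be the largest integer such that
$16n^4\le d$ and $n\log_2(4n)\le H$. Let $B$ be the power of two in $[2n,4n)$, and
let $k=\lfloor\sqrt{n/C}\rfloor$. Theorem~\ref{thm:lower} gives the lower bound
$2^k/6$. For large $d$ and $H$, the integer $k$ is at least a constant times
$\min\{d^{1/8},(H/\log H)^{1/2}\}$. \qed

\end{document}
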